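\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Div}{\mathrm{D}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\ifn}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\title{The sharp prefactor in the finite-sample Sanov inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample Sanov inequality bounds the probability of an event by $e^{-I}$, where $I$ is the total relative entropy of the conditional marginals. We improve it by the factor $e/\sqrt{2\pi\sigma^2}$, where $\sigma^2$ is the corresponding log-likelihood variance, up to a quantified relative error. The improved bound is attained for any prescribed marginals with bounded likelihood ratios, and every half-space event satisfies a matching lower bound. The constants are universal, the sample space is arbitrary, and the event is not enlarged.
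\end{abstract}

\vspace{1em}
Conditioning independent data on a rare event changes the distribution of each observation. The size of these changes bounds the probability of the event from above, and this is one half of Sanov's theorem. How accurately do they determine the probability at a fixed sample size?

\section{Setup}

Let $\bP=P_1\otimes\dots\otimes P_n$ be a product distribution on $\cX^n$, where $\cX$ is any measurable space. Fix an event $E$ with $p:=\bP(E)>0$. Write $\mu:=\bP(\cdot\mid E)$, let $\omega_1,\dots,\omega_n$ be the marginals of $\mu$, and let $\bom$ be their product. In Sanov's setting all $P_j$ equal $P$, and $E=\{\hat P_n\in\cA\}$ says that the empirical measure lies in a set $\cA$. All $\omega_j$ then equal one distribution $\omega_{\cA}$. With $\Div$ denoting relative entropy and $\Ent$ entropy, put
\[
\ell_j:=\ln\frac{d\omega_j}{dP_j},\qquad
I:=\sum_j\Div(\omega_j\,\|\,P_j),\qquad
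\sigma^2:=\sum_j\Var_{\omega_j}(\ell_j),\qquad
T:=\Div(\mu\,\|\,\bom).
\]
Each $\ell_j$ has finite moments under $\omega_j$, because $\ell_j\le\ln(1/p)$ and $\omega_j(\ell_j<-t)\le e^{-t}$. The quantity $T$ is the \emph{total correlation} of $\mu$. The result that we improve is the following.

\begin{theorem}[\citealp{Csi84}; \citealp{Bal20}, Theorem 3]
\label{thm:old}
For every event, $\ln(1/p)=I+T$. Hence $p\le e^{-I}$. If $\cX$ is discrete, then also $p\ge \exp(-I-\sum_j\Ent(\omega_j))$.
\end{theorem}

Those papers treat i.i.d.\ samples, but the identity holds in general: average the logarithm of $d\mu/d\bom=p^{-1}e^{-\sum_j\ell_j}\ifn_E$ under $\mu$. The two bounds differ by the factor $e^{n\Ent(\omega_{\cA})}$ in the i.i.d.\ case. Closing this gap requires an estimate of $T$ from the marginals alone.

\paragraph*{Half-spaces.}
A \emph{half-space} is an event $\{\sum_jf_j(x_j)\ge t\}$ or $\{\sum_jf_j(x_j)>t\}$, with arbitrary measurable $f_j:\cX\to\R$. No integrability is assumed, so every one-sided tail event of a sum of independent variables is a half-space.

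\paragraph*{Range and span.}
Our error terms use two more functionals of the marginals. A number $b\ge1$ is a \emph{range} if
\begin{equation}
\label{eq:range}
\sum_j\E_{\omega_j}\big[\ell_j^2\,\ifn(|\ell_j|>b)\big]\le\frac1{1+\sigma}
\qquad\text{and}\qquad
\sum_j\omega_j(\ell_j>b)\le\frac1{4n(1+\sigma)} .
\end{equation}
Every large enough $b$ is a range, and so is any common bound $b\ge 1$ on the $|\ell_j|$. Next put
\[
\varphi_j(u):=\E_{\omega_j}e^{iu\ell_j},\qquad
\varphi:=\prod_j\varphi_j,\qquad
\rho(u):=\Big(\sum_j\big(1-|\varphi_j(u)|^2\big)\Big)^{1/2},
\]
so that $|\varphi|\le e^{-\rho^2/2}$. When $\sigma>0$, a number $a\in(0,b]$ is a \emph{span} if
\begin{equation}
\label{eq:span}
\rho(u)^2\ge24\ln(\sigma u)\qquad\text{for all } 1/b<u\le1/a .
\end{equation}
Thus $a=b$ is always a span, and a small span says that $\sum_j\ell_j$ is not concentrated near a coarse lattice. For example, suppose $P_j=P$ and $\omega_j=\omega$ are fixed, with a bounded non-lattice log-likelihood ratio. Then $b$ is a constant, $\sigma$ has order $\sqrt n$, and each fixed $a\in(0,b]$ is a span for large $n$.

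Throughout, $b$ is any range, $a$ is any span, and
\[
B:=\frac{e}{\sqrt{2\pi\sigma^2}}\;e^{-I},\qquad\qquad \delta:=a+\frac b\sigma .
\]
The letter $C$ denotes positive universal constants that may change from line to line, and $C_0\ge12$ is one fixed universal constant.

\section{Main results}

\subsection{Matching bounds for half-spaces}

For a half-space, the two numbers $I$ and $\sigma$ determine the probability.

\begin{theorem}
\label{thm:half}
For every product distribution $\bP$ and every half-space $E$ of positive probability:
\begin{enumerate}[1)]
\item If $\sigma\ge C_0b$, then
\begin{equation}
\label{eq:main}
e^{-C\delta}B\;\le\;p\;\le\;(1+C\delta)B .
\end{equation}
In particular, $\big|T-\frac12\ln(2\pi\sigma^2)+1\big|\le C\delta$.
\item With no condition on $\sigma$, $\;|T-\ln(1+\sigma)|\le Cb$.
\item If $d\omega_j/dP_j\le M$ for all $j$, then $\;I\le\ln(1/p)\le I+C\ln\big(M(2+I)\big)$.
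\end{enumerate}
\end{theorem}

The ratio of the two sides of \eqref{eq:main} is $e^{O(\delta)}$, in place of the ratio $e^{n\Ent(\omega_{\cA})}$ in Theorem~\ref{thm:old}. It is bounded when the span is bounded, and it tends to one as $\delta\to0$, uniformly over distributions, statistics and thresholds. Part (3) applies with $M=1/\alpha$ on a finite alphabet whose letters have probability at least $\alpha$. For fair bits it gives $\ln(1/p)=I+O(\ln(2+I))$ for all weights and thresholds, with no dependence on $n$.

\subsection{The optimal bound for general events}

The upper bound needs no geometric assumption on $E$. To state its optimality we allow \emph{randomized events}. These are measurable functions $\chi:\cX^n\to[0,1]$, with $p:=\E_{\bP}\chi$ and $d\mu:=\chi\,d\bP/p$.

\begin{theorem}
\label{thm:all}
For every product distribution $\bP$ and every event $E$ of positive probability:
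\begin{enumerate}[1)]
\item $\displaystyle p\le e^{-I}\int_\R|\varphi(u)|\,\frac{2\,du}{\pi(1+u^2)^2}$.
\item If $\sigma\ge12b$, then $p\le(1+C\delta)B$.
\item If $\sigma\ge12b$ and $p\ge(1-\epsilon)B$ for some $\epsilon\in[\delta,1]$, then the half-space $E^*:=\{\sum_j\ell_j(x_j)\ge I-1\}$ satisfies $\bP(E\triangle E^*)\le C\sqrt\epsilon\,B$.
\end{enumerate}
Parts (1) and (2) also hold for randomized events. Conversely:
\begin{enumerate}[1),start=4]
\item Let $\omega_j\ll P_j$ be arbitrary distributions, with a range $b$ such that $\ell_j\le b$ for all $j$. Some randomized event has exactly these conditional marginals and has probability at least $e^{-I-Cb}/(1+\sigma)$. If $\sigma\ge C_0b$, one such event has probability at least $e^{-C\delta}B$.
\end{enumerate}
\end{theorem}

The integral in (1) averages $|\varphi|$ against a probability density. So (1) is strictly stronger than $p\le e^{-I}$ whenever $\sigma>0$, at every sample size. By (2) and (4), $B$ is the best upper bound that can be given in terms of the marginals, up to the factor $e^{O(\delta)}$. By (3), only events close to a half-space come near it when $\delta$ is small. In the i.i.d.\ example following \eqref{eq:span}, the largest probability of a randomized event with all marginals equal to $\omega$ is therefore
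\[
\big(1+o(1)\big)\,\frac{e^{\,1-n\Div(\omega\|P)}}{\sqrt{2\pi n\Var_\omega(\ln d\omega/dP)}} .
\]
If $E=\{\hat P_n\in\cA\}$ and $\omega_{\cA}\in\cA$, then $I\ge n\inf_{Q\in\cA}\Div(Q\,\|\,P)$. Hence (1) and (2) also sharpen the Sanov bound at the I-projection.

Two examples show the limits of the lower bounds. First, they do not extend to all convex sets. Take $n\ge2$ standard Gaussian variables and $E=\{|\sum_jx_j|\le t\}$. Comparing Gaussian densities gives $d\omega_j/dP_j\le\sqrt{n/(n-1)}$, so $I\le1$. The proof of Theorem~\ref{thm:half}(3) shows that $\sigma$ and $b$ stay bounded too. Yet $p\to0$ as $t\to0$.

Second, the error $Cb$ in Theorem~\ref{thm:half}(2) cannot be replaced by $o(b)$. Take fair bits $x_1,\dots,x_N,z_1,\dots,z_m\in\{0,1\}$ with $N=2^m$, and let $E=\{m\sum_jx_j+\sum_jz_j\le m\}$. This event has $2N$ points. Under $\mu$, each $x_j$ has mean $1/(2N)$ and each $z_j$ has mean $1/4$. So $b=m$ is a range and $\sigma\le2m$, while
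\[
T=\sum_j\Ent(\omega_j)-\ln(2N)\ \ge\ m\,\Ent\big(\mathrm{Bernoulli}(\tfrac14)\big)-\tfrac12\ln(2N)\ \ge\ \frac m5-1 .
\]

\section{Discussion}

The lower bounds start from the argument of \citet{Cho61}, which shows that a half-space is extremal among events with the same marginals. It then suffices to construct \emph{any} distribution with those marginals whose density with respect to $\bP$ is uniformly small. This construction is the main new step. A \emph{coupling} of $Q_1,\dots,Q_n$ means a distribution on $\cX^n$ with these marginals.

\begin{lemma}
\label{lem:key}
Let $\omega_j\ll P_j$ have bounded densities, range $b$ and span $a$, and put $\zeta:=1/(2n(1+\sigma))$. Let $Q_j$ be distributions with $Q_j\le\omega_j/(1-\zeta)$ and $Q_j(\ell_j>b)=0$. Then the $Q_j$ have a coupling $\nu\le K\bP$ with $K=(1+\sigma)e^{I+Cb}$. If $\sigma\ge C_0b$, they have one with $K=e^{C\delta}/B$. The first assertion does not involve $a$ and includes the case $\sigma=0$.
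\end{lemma}

Bounded densities with prescribed marginals are a classical subject \citep{GKRS91}, as are couplings that make a sum constant \citep{WW16}. Our coupling keeps the log-likelihood ratio nearly constant while also controlling the density.

The closest earlier work is \citet{Bal26}, which studies $T$ for i.i.d.\ samples and shows that it vanishes only on product events. For a convex set on $k$ letters, it bounds $T$ by $k\ln(n+1)$ plus $n$ times the error of approximating the I-projection by a type (Corollary 4.2 there). For a half-space on a fixed finite alphabet, with threshold $z$ standard errors above the mean, it shows that $T$ converges as $n\to\infty$ to a limit equal to $\ln(z\sqrt{2\pi})-1+O(z^{-2})$ (Section 4.2 there). Our constant thus already appears in that iterated limit. Theorem~\ref{thm:half} establishes the formula at finite $n$ on any space, and Theorem~\ref{thm:all} shows that it bounds $T$ from below for every event.

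Prefactors of order $1/\sigma$ are familiar for tails of sums, where they are expressed through an exponential tilt of the given statistic \citep{BR60,Tal95}. For arbitrary i.i.d.\ summands, \citet{HK97} determine the tail exponent within a factor of two by a truncated Chernoff bound. For half-spaces of fair bits with $p\le1/2$, Theorem 1.1 of \citet{KK19} is equivalent to $I\ge c\ln(1/p)$ for a universal $c>0$. Theorem~\ref{thm:half}(3) replaces this constant factor by an additive error $O(\ln\ln(1/p))$ as $p\to0$. Total correlations of conditioned bits also occur in the work of \citet{Shm26} on Fourier entropy of threshold functions, which bounds them by tilting for thresholds on a count.

Three standard devices enter the proofs. The upper bound begins with a stop-loss inequality followed by a change of measure, a combination that \citet{Yu25} uses to maximize level-one Fourier weight. The triangle inequality for $\rho$ is used as in the theory of concentration functions \citep{Hal77}. Approximate marginals are made exact by the iteration from the proof of the open mapping theorem.

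Like Theorem~\ref{thm:old}, our bounds are expressed through the conditional marginals. The lower bounds are uninformative when $b$ is comparable to $\ln(1/p)$. We have not optimized $C$ or $C_0$.

\section{Proofs}

Lemma~\ref{lem:key} rests on Lemmas~\ref{lem:fourier} and~\ref{lem:coupling} below, and Theorem~\ref{thm:all} uses only these three lemmas. We write $\hat k(u):=\int e^{-iux}k(x)\,dx$. Let $\tilde\ell_j$ be $\ell_j$ clipped to $[-b,b]$, and let $\tilde\sigma^2:=\sum_j\Var_{\omega_j}(\tilde\ell_j)$. Clipping is a contraction, and $\sum_j\E_{\omega_j}(\ell_j-\tilde\ell_j)^2\le1$ by \eqref{eq:range}. Therefore
\begin{equation}
\label{eq:clip}
\sigma-1\le\tilde\sigma\le\sigma .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Write $E=\{F\ge0\}$ or $E=\{F>0\}$, where $F=\sum_jf_j(x_j)-t$. By \eqref{eq:range}, for large $R$ the product set $G:=\prod_j\{\ell_j\le b,\ |f_j|\le R\}$ has $\mu(G)\ge1-\zeta$. Put $\mu':=\mu(\cdot\mid G)$ and $p':=\bP(E\cap G)>0$. The marginals $Q_j$ of $\mu'$ satisfy the hypotheses of Lemma~\ref{lem:key}. Let $\nu\le K\bP$ be either coupling from that lemma. Then $\nu(G)=1$.

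We claim that $Kp'\ge1$. Otherwise the density $q$ of $\mu'-\nu$ with respect to $\bP$ is strictly positive on $E\cap G$ and nonpositive on $G\setminus E$. So $Fq\ge0$ on $G$. The two measures have the same marginals and each $f_j$ is bounded on $G$, so $\int_GFq\,d\bP=0$. Hence $Fq=0$ almost everywhere on $G$. If $E=\{F>0\}$, this contradicts $p'>0$. If $E=\{F\ge0\}$, it gives $\nu(G\setminus E)=0$, and then $1=\nu(E\cap G)\le Kp'<1$. This proves the claim.

Thus $p\ge p'\ge1/K$. This is the lower bound in \eqref{eq:main}, and it also gives $T\le\ln(1+\sigma)+Cb$. The upper bound in \eqref{eq:main} is Theorem~\ref{thm:all}(2). With $a=b$, that result gives $T\ge\ln(1+\sigma)-Cb$ when $\sigma\ge12b$. When $\sigma<12b$, the same inequality follows from $T\ge0$. This proves (1) and (2).

For (3), let $\Psi(x):=xe^x-e^x+1\ge0$, with $\Psi(-\infty)=1$, so that $I=\sum_j\E_{P_j}\Psi(\ell_j)$. The function $\Psi$ vanishes only at $0$. From its behavior at $0$ and $\pm\infty$,
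\[
x^2e^x\le C(1+x_+)\Psi(x)\quad(x\in\R),\qquad\qquad
x^2e^x\le Ce^{-b/2}\Psi(x)\quad(x\le-b\le-1).
\]
The first inequality gives $\sigma^2\le C(1+\ln M)I$. If $b\ge\max(1,\ln M)$, the second sum in \eqref{eq:range} vanishes and the first is at most $Ce^{-b/2}I$. So $b=C\ln(M(2+I))$ is a range for large enough $C$, and (3) follows from (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $\bQ:=\bigotimes_jQ_j$, $y_j:=\tilde\ell_j-\E_{Q_j}\tilde\ell_j$ and $Y:=\sum_jy_j(x_j)$. Then $|y_j|\le2b$. Let
\[
s^2:=\sum_j\E_{Q_j}y_j^2,\qquad r(u)^2:=\sum_j\big(1-|\E_{Q_j}e^{iuy_j}|^2\big).
\]
We first compare these quantities with $I$, $\sigma$ and $\rho$.

The total variation distance from $Q_j$ to $\omega_j$ is at most $\zeta$. With \eqref{eq:range}, this gives $\sum_j\E_{Q_j}\tilde\ell_j\le I+(1+b)/(1+\sigma)$. Also $dQ_j/dP_j\le e^{\tilde\ell_j}/(1-\zeta)$ and $(1-\zeta)^{-n}\le e^{1/(1+\sigma)}$. Hence
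\begin{equation}
\label{eq:QP}
\frac{d\bQ}{d\bP}\le\exp\Big(I+Y+\frac{3b}{1+\sigma}\Big).
\end{equation}
For independent copies $V,V'$ of a variable, $\Var V=\frac12\E(V-V')^2$ and $1-|\E e^{iuV}|^2=\E[1-\cos u(V-V')]$. The first identity gives $s^2\ge\tilde\sigma^2-4nb^2\zeta\ge\tilde\sigma^2-2b^2$. The second gives $r^2\ge\rho^2-4\sum_j(\zeta+\omega_j(|\ell_j|>b))$. The domination of $Q_j$ gives $s^2\le\tilde\sigma^2/(1-\zeta)$. Using \eqref{eq:range} and \eqref{eq:clip}, we obtain
\begin{equation}
\label{eq:compare}
s\le\sigma+1,\qquad r(u)^2\ge\rho(u)^2-6,\qquad\text{and}\quad s\ge\sigma/2\ \text{ if }\sigma\ge12b .
\end{equation}
We now apply Lemma~\ref{lem:coupling} in three ways.

\emph{Small $\delta$.} Suppose $\delta\le\delta_0$, for a universal $\delta_0\le1/12$. Use the functions $y_j$, with $\beta=2b$ and $\epsilon=a$. Since $\kappa_a(m/a)\le a/m^2$, Lemma~\ref{lem:fourier} and \eqref{eq:compare} give $\eta\le C\delta$. Fix $\delta_0$ so that this is at most $\eta_0$. The coupling in Lemma~\ref{lem:coupling}(b), combined with \eqref{eq:QP}, satisfies
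\[
\frac{d\nu}{d\bP}\le(1+C\delta)\sqrt{2\pi}\,(\sigma+1)\,e^{I-1+3b/\sigma}\le\frac{e^{C\delta}}B .
\]

\emph{Large $\sigma/b$.} Suppose $\sigma\ge C_0b$. For $\Gamma\ge1$ put $A:=\Gamma\max(1,a)\le\Gamma b$. Use the functions $y_j/A$, with $\beta=2\Gamma b/A$ and $\epsilon=1$. After a change of variable, Lemma~\ref{lem:fourier} and \eqref{eq:compare} give
\[
\eta=\frac{2\Gamma b}s+s\int_{|u|>1/(4\Gamma b)}\kappa_1(Au)\,e^{-r(u)^2/3}\,du\le\frac{C\Gamma b}\sigma+\frac C{\Gamma^2}.
\]
Fix $\Gamma$, and then $C_0$, so that this is at most $\eta_0$. Lemma~\ref{lem:coupling}(a) gives a coupling with $d\nu/d\bQ\le Cs\,\ifn(|Y|\le A)$. By \eqref{eq:QP}, $d\nu/d\bP\le e^{C(1+a)}/B$. If $\delta>\delta_0$ then $1+a\le C\delta$, so together with the previous case this proves the second assertion. Since $a\le b$, it also proves the first assertion when $\sigma\ge C_0b$.

\emph{Bounded $\sigma/b$.} Suppose $\sigma<C_0b$. Use the functions $y_j/b$ together with $N$ additional independent variables, uniform on $[-1,1]$. Take $\beta=2$ and $\epsilon=1$. The total variance lies between $N/3$ and $N/3+(C_0+1)^2$. For $|u|\ge1/4$, the additional variables contribute at least $N/C$ to $r(u)^2$. So $\eta\le\eta_0$ for a universal $N$. Apply Lemma~\ref{lem:coupling}(a) and integrate out the additional variables. This leaves a coupling with $d\nu/d\bQ\le C\,\ifn(|Y|\le(N+1)b)$, and \eqref{eq:QP} gives $d\nu/d\bP\le e^{I+Cb}$.
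\end{proof}

\begin{lemma}
\label{lem:fourier}
Suppose $\sigma\ge12b$. Let $\Gamma\ge1$, and let $\kappa:\R\to[0,1]$ be even and nonincreasing on $[0,\infty)$. Then
\begin{align}
\label{eq:center}
\sigma\int_{|u|\le1/b}e^{-\rho(u)^2/2}\,du&\le\sqrt{2\pi}+\frac{Cb}\sigma,\\
\label{eq:tail}
\sigma\int_{|u|>1/(\Gamma b)}\kappa(u)\,e^{-\rho(u)^2/3}\,du&\le\frac{C\Gamma b}\sigma+C\sum_{m\ge1}\kappa(m/a).
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fourier}]
Define $\tilde\rho$ as $\rho$, with $\tilde\ell_j$ in place of $\ell_j$. Since $\rho(u)^2=\sum_j\Var_{\omega_j}(e^{iu\ell_j})$, the triangle inequality in $L^2$ gives $\rho(u)\ge\tilde\rho(u)-|u|$. The inequality $1-\cos x\ge\frac{x^2}2(1-\frac{x^2}{12})$, applied to differences of independent copies of $u\tilde\ell_j$, gives $\tilde\rho(u)^2\ge\tilde\sigma^2u^2(1-b^2u^2/3)$. By \eqref{eq:clip}, for $|u|\le1/b$,
\begin{equation}
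\label{eq:rholow}
\rho(u)\ge\sigma|u|(1-q),\qquad q:=\frac{b^2u^2}3+\frac2\sigma\le\frac12 .
\end{equation}
With $t=\sigma u$, it follows that $e^{-\rho(u)^2/2}\le e^{-t^2/2}+qt^2e^{-t^2/8}$. Integrating in $t$ proves \eqref{eq:center}.

By \eqref{eq:rholow} and \eqref{eq:span},
\begin{equation}
\label{eq:envelope}
e^{-\rho(u)^2/12}\le\frac C{1+\sigma^2u^2}\qquad\text{for }|u|\le1/a .
\end{equation}
So the region $1/(\Gamma b)<|u|\le1/a$ contributes at most $C\Gamma b/\sigma$ to \eqref{eq:tail}. For the remaining region, write $\rho(u)^2=\frac12\sum_j\E|e^{iu(\ell_j-\ell_j')}-1|^2$, with $\ell_j'$ an independent copy of $\ell_j$. This shows that $\rho$ is even, continuous and subadditive. If $u_0$ minimizes $\rho$ on $J:=[m/a,(m+1)/a]$, then $\rho(u-u_0)\le2\rho(u)$ for $u\in J$. By \eqref{eq:envelope},
\[
\int_Je^{-\rho(u)^2/3}\,du\le\int_{-1/a}^{1/a}e^{-\rho(u)^2/12}\,du\le\frac C\sigma .
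\]
Multiply by $\kappa(m/a)$ and sum over $m\ge1$.
\end{proof}

\begin{lemma}
\label{lem:coupling}
There is a universal $\eta_0\in(0,1]$ with the following property. Let $\bQ=\bigotimes_jQ_j$, and let $y_j$ be real functions with $\E_{Q_j}y_j=0$ and $|y_j|\le\beta$, where $\beta\ge1$. Put $Y:=\sum_jy_j(x_j)$ and $r(u)^2:=\sum_j(1-|\E_{Q_j}e^{iuy_j}|^2)$, and suppose $s^2:=\E_{\bQ}Y^2>0$. For $\epsilon\in(0,1]$ let
\[
\kappa_\epsilon(u):=\frac1{(1+|u|)(1+\epsilon|u|)},\qquad
\eta:=\frac\beta s+s\int_{|u|>1/(2\beta)}\kappa_\epsilon(u)\,e^{-r(u)^2/3}\,du .
\]
If $\eta\le\eta_0$, then each of the following bounds is satisfied by some coupling $\nu$ of the $Q_j$:
\[
\text{(a)}\quad\frac{d\nu}{d\bQ}\le Cs\,\ifn(|Y|\le1);\qquad\qquad
\text{(b)}\quad\frac{d\nu}{d\bQ}\le(1+C\eta+C\epsilon)\sqrt{2\pi}\,s\,e^{-1-Y}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
We show that a suitable function of $Y$ is a density with nearly the right marginals, and then correct the marginals exactly. All expectations are under $\bQ$, with $X\sim\bQ$. Put $\lambda:=\beta/s$, so that $1/s\le\lambda\le\eta\le1$.

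\emph{Step 0: notation.} For a tuple $g=(g_1,\dots,g_n)$ of bounded measurable functions on $\cX$, possibly complex, define
\[
\|g\|:=\max\Big\{\max_j\sup|g_j|,\ \Big(\sum_j\E|g_j(X_j)|^2\Big)^{1/2}\Big\},\qquad
\langle g,y\rangle:=\sum_j\E[g_j(X_j)y_j(X_j)] ,
\]
and $\Pi g:=g-\langle g,y\rangle y/s^2$. Since $\|y/s\|=1$, we have $\|\Pi g\|\le2\|g\|$. Let $\cG$ be the space of real tuples with $\langle g,y\rangle=0$ and $\E g_j(X_j)=0$ for all $j$. Give $\R^2\times\cG$ the maximum of the norms of its three components. For a bounded function $U$ on $\cX^n$, put
\[
\sM U:=\big(\E[U\mid X_j=\cdot\,]-\E U\big)_{j\le n},\qquad
\cL U:=\big(\E U,\ \E[UY],\ \Pi\sM U\big),
\]
where the conditional expectation integrates out the other coordinates. For real $U$, we have $\cL U\in\R^2\times\cG$. Note that $\langle\sM U,y\rangle=\E[UY]$. Hence any $U\ge0$ with $\cL U=(1,0,0)$ has $\sM U=0$, and is the density of a coupling.

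We use two continuous probability densities of mean zero. The first is $w_0(x):=2(1-2|x|)_+$, whose variance is $1/24$. The second, $w_1$, is the density of $\xi-1+\epsilon V$, where $\xi$ is standard exponential and $V$ is independent and uniform on $[-\frac12,\frac12]$. They satisfy
\begin{equation}
\label{eq:w}
w_0\le2e^2w_1,\qquad w_1(x)\le e^{\epsilon/2}e^{-1-x}.
\end{equation}
Let $k$ be any of the five functions $w_0$, $xw_0$, $x^2w_0$, $w_1$, $xw_1$. Then
\begin{equation}
\label{eq:k}
\int(1+|x|)\,|k(x)|\,dx\le C,\qquad|\hat k|\le C\kappa_\epsilon .
\end{equation}
Indeed, the first three are continuous, compactly supported and piecewise polynomial, so their transforms are $O(1/(1+u^2))$. For the last two, use $\hat w_1(u)=e^{iu}(1+iu)^{-1}\sinc(\epsilon u/2)$, where $\sinc x=(\sin x)/x$ and its derivative are both $O(1/(1+|x|))$.

\emph{Step 1: a local limit estimate for all marginals at once.} Let $g\in\cG$ with $\|g\|\le1$, let $\tau\in[0,\frac12]$, and put $G:=\sum_jg_j(X_j)$. We claim that $U:=\sqrt{2\pi}\,s\,k(Y)e^{i\tau G}$ satisfies
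\begin{equation}
\label{eq:local}
\big|\E U-\hat k(0)\big|+\big\|\Pi\sM U-i\tau\hat k(0)\,g\big\|\le C(\eta+\tau^2).
\end{equation}
By Fourier inversion,
\begin{equation}
\label{eq:inversion}
U=\frac1{\sqrt{2\pi}}\int_\R\hat k(t/s)\,W_t\,dt,\qquad
W_t:=\prod_je^{i\theta_j(X_j)},\qquad\theta_j:=\frac ts\,y_j+\tau g_j .
\end{equation}
With $\psi_j:=\E e^{i\theta_j}$, we have
\[
\E W_t=\prod_j\psi_j,\qquad(\sM W_t)_j=(e^{i\theta_j}-\psi_j)\prod_{l\ne j}\psi_l .
\]

First let $|t|>1/(2\lambda)$. Put $R^2:=\sum_j\Var(e^{i\theta_j})=\sum_j(1-|\psi_j|^2)$. The triangle inequality in $L^2$ gives $r(t/s)\le R+\tau$. Each product above has modulus at most $e^{(1-R^2)/2}$, and the tuple $(e^{i\theta_j}-\psi_j)_j$ has norm at most $\max(2,R)$. So
\[
|\E W_t|+\|\sM W_t\|\le C(1+R)e^{-R^2/2}\le Ce^{-r(t/s)^2/3}.
\]
By \eqref{eq:k}, these $t$ contribute at most $C\eta$ to $\E U$ and to the norm of $\Pi\sM U$.

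Now let $|t|\le1/(2\lambda)$, so that $|\theta_j|\le1$. Put $v_j:=\E\theta_j^2\le1$. Since $\langle g,y\rangle=0$,
\[
t^2\le\sum_jv_j\le t^2+\tau^2,\qquad
\sum_j\E|\theta_j|^3\le4(|t|^3\lambda+\tau^3),\qquad
\|(v_j)_j\|\le\|(\theta_j^2)_j\|\le2(t^2\lambda+\tau^2).
\]
As $\E\theta_j=0$, Taylor's formula gives $|\psi_j|\le e^{-v_j/3}$ and $|\psi_j-e^{-v_j/2}|\le\E|\theta_j|^3$. Let $J$ contain all indices, or all but one. Replacing the factors one at a time gives
\begin{align*}
\Big|\prod_{j\in J}\psi_j-e^{-t^2/2}\Big|
&\le e^{-(t^2-2)/3}\sum_j\E|\theta_j|^3+e^{-(t^2-1)/2}\Big|\sum_{j\in J}v_j-t^2\Big|\\
&\le C(\lambda+\tau^2)(1+|t|)^3e^{-t^2/3}.
\end{align*}
Also $|e^{i\theta_j}-\psi_j-i\theta_j|\le(\theta_j^2+v_j)/2$, and $\|(e^{i\theta_j}-\psi_j)_j\|\le2\|\theta\|\le2(1+|t|)$. Together these yield
\[
\big|\E W_t-e^{-t^2/2}\big|+\big\|\sM W_t-i\theta e^{-t^2/2}\big\|\le C(\lambda+\tau^2)(1+|t|)^4e^{-t^2/3}.
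\]
Finally, $\Pi\theta=\tau g$. By \eqref{eq:k}, $|\hat k(t/s)-\hat k(0)|\le C\lambda|t|$, and the Gaussian mass of $\{|t|>1/(2\lambda)\}$ is at most $C\lambda$. Integrating in \eqref{eq:inversion} proves \eqref{eq:local}.

\emph{Step 2: exact correction.} We claim that for every $z\in\R^2\times\cG$ there is a real function $U$ with
\begin{equation}
\label{eq:correct}
\cL U=z,\qquad|U|\le C\|z\|\,s\,w_0(Y).
\end{equation}
For $z=(\alpha_0,\alpha_1,g)$ of norm one and $\tau\in(0,\frac12]$, consider
\[
U_z:=\sqrt{2\pi}\,s\,w_0(Y)\Big(\alpha_0+24\alpha_1Y+\frac{\sin\tau G}\tau\Big).
\]
Apply \eqref{eq:local} with $k=w_0,\,xw_0,\,x^2w_0$. Use $\tau=0$ for the first two summands, and take imaginary parts for the third. The three values of $\hat k(0)$ are $1$, $0$ and $1/24$, so
\[
\|\cL U_z-z\|\le C(\tau+\eta/\tau).
\]
Fix a universal $\tau$, and then take $\eta_0$ small, so that the right side is at most $1/2$. With this choice, $|U_z|\le Cs\,w_0(Y)$.

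For general $z$, set $z_0:=z$, $U^{(m)}:=\|z_m\|\,U_{z_m/\|z_m\|}$ and $z_{m+1}:=z_m-\cL U^{(m)}$, stopping if $z_m=0$. Then $\|z_m\|\le2^{-m}\|z\|$, so $U:=\sum_mU^{(m)}$ converges uniformly. Since $\cL$ is continuous in the uniform norm, $U$ satisfies \eqref{eq:correct}.

\emph{Step 3: the couplings.} Let $w$ be $w_0$ or $w_1$, and put $h_0:=\sqrt{2\pi}\,s\,w(Y)$. By \eqref{eq:local} with $\tau=0$ and $k=w,\,xw$, the vector $z:=(1,0,0)-\cL h_0$ has norm at most $C\eta$. Take $U$ from \eqref{eq:correct}. By \eqref{eq:w}, $|U|\le C\eta h_0$. After decreasing $\eta_0$ if necessary, $h:=h_0+U$ satisfies $0\le h\le(1+C\eta)h_0$ and $\cL h=(1,0,0)$. So $h$ is the density of a coupling. The choice $w=w_0$ gives (a), and $w=w_1$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $\chi$ be $\ifn_E$ or a randomized event, and put $S:=\sum_j\ell_j(x_j)-I$. The measure $\mu$ has marginals $\omega_j$, so $S$ is finite $\mu$-almost surely and $\E_\mu S=0$. Also $d\bom/d\bP=e^{I+S}$. Therefore
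\begin{equation}
\label{eq:stoploss}
p=\E_{\bP}[\chi\,(1+S)]\le\E_{\bP}(1+S)_+=e^{-I}\,\E_{\bom}\big[(1+S)_+e^{-S}\big].
\end{equation}
For a continuous integrable $k$ with integrable transform, Fourier inversion gives
\begin{equation}
\label{eq:parseval}
\E_{\bom}k(S)\le\frac1{2\pi}\int|\hat k(u)|\,|\varphi(u)|\,du .
\end{equation}

For (1), note that $(1+x)_+e^{-x}\le(1+|x|)e^{-|x|}$. This is clear outside $(-1,0)$, and on that interval it is the inequality $e^{2|x|}\le(1+|x|)/(1-|x|)$. The majorant has transform $4/(1+u^2)^2$, so \eqref{eq:stoploss} and \eqref{eq:parseval} give (1).

For (2), the transform of $(1+x)_+e^{-x}$ has modulus $e/(1+u^2)$. Apply Lemma~\ref{lem:fourier} with $\Gamma=1$ and $\kappa(u)=1/(1+u^2)$, for which $\sum_{m\ge1}\kappa(m/a)\le\pi a/2$. This gives
\begin{equation}
\label{eq:upper}
\E_{\bP}(1+S)_+\le\frac{e^{1-I}}{2\pi}\int\frac{e^{-\rho(u)^2/2}}{1+u^2}\,du\le\frac{e^{1-I}}{2\pi\sigma}\big(\sqrt{2\pi}+C\delta\big)\le(1+C\delta)B .
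\end{equation}

For (3), we have $E^*=\{S\ge-1\}$. By \eqref{eq:upper}, the slack in \eqref{eq:stoploss} satisfies
\[
\E_{\bP}\big[\,|1+S|\,\ifn_{E\triangle E^*}\big]=\E_{\bP}(1+S)_+-p\le C\epsilon B .
\]
Put $t:=\sqrt\epsilon$, so that $a\le t\le1$. By Markov's inequality, the part of $E\triangle E^*$ on which $|1+S|>t$ has probability at most $CtB$. For the other part, change measure to $\bom$ and use \eqref{eq:parseval} with $k(x)=e^{1-|1+x|/t}$. Lemma~\ref{lem:fourier} with $\kappa(u)=1/(1+t^2u^2)$ then gives
\[
\bP(|1+S|\le t)\le Ce^{-I}\int\frac{t\,e^{-\rho(u)^2/2}}{1+t^2u^2}\,du\le C(t+a)B\le CtB .
\]
This proves (3).

For (4), apply Lemma~\ref{lem:key} with $Q_j=\omega_j$. The randomized event $\chi:=K^{-1}d\nu/d\bP$ has probability $1/K$ and conditional distribution $\nu$, whose marginals are the $\omega_j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bahadur and Ranga Rao(1960)]{BR60}
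R.~R. Bahadur and R.~Ranga Rao.
On deviations of the sample mean.
\emph{Ann. Math. Statist.}, 31:1015--1027, 1960.

\bibitem[Balsubramani(2020)]{Bal20}
A.~Balsubramani.
Sharp finite-sample concentration of independent variables.
arXiv:2008.13293, 2020.

\bibitem[Balsubramani(2026)]{Bal26}
A.~Balsubramani.
An information identity reveals the geometry of deviation events.
arXiv:2609.38159, 2026.

\bibitem[Chow(1961)]{Cho61}
C.~K. Chow.
On the characterization of threshold functions.
In \emph{Proc. Symposium on Switching Circuit Theory and Logical Design}, pages 34--38, 1961.

\bibitem[Csisz\'ar(1984)]{Csi84}
I.~Csisz\'ar.
Sanov property, generalized I-projection and a conditional limit theorem.
\emph{Ann. Probab.}, 12:768--793, 1984.

\bibitem[Gutmann et~al.(1991)]{GKRS91}
S.~Gutmann, J.~H.~B. Kemperman, J.~A. Reeds, and L.~A. Shepp.
Existence of probability measures with given marginals.
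\emph{Ann. Probab.}, 19:1781--1797, 1991.

\bibitem[Hahn and Klass(1997)]{HK97}
M.~G. Hahn and M.~J. Klass.
Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound.
\emph{Ann. Probab.}, 25:1451--1470, 1997.

\bibitem[Hal\'asz(1977)]{Hal77}
G.~Hal\'asz.
Estimates for the concentration function of combinatorial number theory and probability.
\emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem[Keller and Klein(2019)]{KK19}
N.~Keller and O.~Klein.
Biased halfspaces, noise sensitivity, and local Chernoff inequalities.
\emph{Discrete Analysis}, 2019. arXiv:1710.07429.

\bibitem[Shmalo(2026)]{Shm26}
Y.~Shmalo.
Fourier entropy of threshold functions and their compositions.
arXiv:2610.16069, 2026.

\bibitem[Talagrand(1995)]{Tal95}
M.~Talagrand.
The missing factor in Hoeffding's inequalities.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 31:689--702, 1995.

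\bibitem[Wang and Wang(2016)]{WW16}
B.~Wang and R.~Wang.
Joint mixability.
\emph{Math. Oper. Res.}, 41:808--826, 2016.

\bibitem[Yu(2025)]{Yu25}
L.~Yu.
On average distance, level-1 Fourier weight, and Chang's lemma.
arXiv:2504.02593, 2025.

\end{thebibliography}

\end{document}
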